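\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[textwidth=151mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate,xspace,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\half}{\tfrac12}
\newcommand{\chalf}{\overline{\tfrac12}}
\newcommand{\Luk}{\textnormal{\L}}
\newcommand{\LI}{\Luk^{\to}}
\newcommand{\LM}{\Luk(\odot,\half)}
\newcommand{\LPH}{\mathit{L\Pi}\half}
\newcommand{\RPL}{\mathrm{RPL}}
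\newcommand{\RPLM}{\RPL(\odot)}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\scale}{\mathrm{scale}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\terms}{$\Q[\ReLU,x_i]_{i\in\N}$\xspace}

\title{Neural networks as {\L}ukasiewicz formulas on all real inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks compute with arbitrary real numbers, whereas fuzzy logics compute within $[0,1]$. Heiman, Kuusisto and Turunen recently connected the two by scaling, using rational truth constants and a separate formula for each bounded range of inputs. In this paper, we characterise rational-weight $\ReLU$-activated networks via the {\L}ukasiewicz implication alone, with one tuple of formulae serving all ranges. Each real is represented by two truth values, and the formulae update the scale as they compute. This is optimal: for networks over a field $K\subseteq\R$, exactly $\max\{2,[K:\Q]\}$ truth values per real are needed, even if arbitrary injections are allowed as scalings. We also give a range-independent characterisation of $\ReLU$-polynomials via the division-free fragment of $\LPH$. Finally, we determine all expansions of {\L}ukasiewicz logic that characterise neural networks under the original, fixed scaling. Contrary to the earlier claim, Rational Pavelka Logic is not among them.
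\end{abstract}

\section{Introduction}

A feedforward neural network is a sequence of layers, each of which applies an affine map followed by $\ReLU(x)=\max\{0,x\}$ in every coordinate. The inputs are arbitrary reals, and the weights and biases are rational unless stated otherwise. Expressions that may also multiply intermediate values together are called $\ReLU$-polynomials, and their collection is denoted by \terms.

Heiman, Kuusisto and Turunen \cite{HKT} compare these objects with fuzzy logics by mapping an interval $[-k,k]$ linearly onto $[0,1]$. Their logics extend {\L}ukasiewicz logic $\Luk$: Rational Pavelka Logic $\RPL$ adds rational truth constants, and $\RPLM$ also adds a product. They characterise $\ReLU$-polynomials via $\RPLM$, and those of degree at most $d$ via a fragment $\RPLM_{\le d}$. Their main result \cite[Theorem~4.5]{HKT} states that neural networks are characterised by $\RPLM_{\le1}$, by $\RPL$, and by two corresponding fragments of the logic $\LPH$. These characterisations have three limitations. The formula depends on a bound for the inputs. Every rational truth value must be definable in the logic, and plain $\Luk$ does not suffice \cite[Appendix~F]{HKT}. Lastly, the two directions use different notions of equivalence.

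We remove all three limitations by making the scale part of the data. Along with the scaled inputs, our formulae receive the scaled images of $0$ and $1$. They return the outputs in a possibly different scale, again along with the images of $0$ and $1$. One tuple of formulae must work for every scaling in a given \emph{scaling system}, which does not depend on the function being translated. We use this notion in both directions.

The system $\cS_1$ consists of the linear scalings of \cite{HKT}. With it, $\ReLU$-polynomials need only the logic $\LM$, which adds the product and the constant $\half$ to $\Luk$.

\begin{restatable*}{theorem}{polynomialtheorem}\label{thm:poly}
\terms has the same expressive power (w.r.t.\ $\cS_1$) as $\LM$ and $\RPLM$. For each $d\in\N$, the same holds for \terms with degree bound $d$ and the fragments $\LM_{\le d}$ and $\RPLM_{\le d}$.
\end{restatable*}

Fixing the scale in this theorem recovers the translations of $\ReLU$-polynomials in \cite{HKT}, now with an optimal condition on $k$ (Corollary~\ref{cor:scale}).

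For neural networks, we dispense with the product and with every truth constant. What remains is the implicational fragment $\LI$ of $\Luk$. The obstacle is that its formulae have integer slopes, so they can neither divide a value nor shrink it to make room for a sum. The system $\cS_2$ therefore records each real in two incommensurable scales. Euclid's subtractive algorithm is definable in $\Luk$, and it shrinks such a pair of records without losing information. This leads to our main result.

\begin{restatable*}{theorem}{networktheorem}\label{thm:net}
Neural networks have the same expressive power (w.r.t.\ $\cS_2$) as each of $\LI$, $\Luk$, $\RPL$ and $\RPLM_{\le1}$. If a network has $E$ edges, and the parameters of each layer have $b$-bit numerators and a common $b$-bit denominator, then its translation into $\LI$ has $O(E(b+\log E))$ distinct subformulae.
\end{restatable*}

The \emph{width} of a scaling system is the number of truth values it uses per real. We determine the least possible width for every field of parameters. Here a scaling may be any injection; it need not be linear or even continuous.

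\begin{restatable*}{theorem}{widththeorem}\label{thm:width}
Let $K$ be a subfield of $\R$, let $r\in\Z_+$ and let $\cL$ be $\LI$, $\Luk$ or $\RPL$. Neural networks over $K$ have the same expressive power as $\cL$ w.r.t.\ some scaling system of width $r$ if and only if $r\ge\max\{2,[K:\Q]\}$.
\end{restatable*}

Letting the scale vary is also unavoidable (Proposition~\ref{prop:single}). In particular, the claim about $\RPL$ in \cite[Theorem~4.5]{HKT} is false under the fixed scaling used there: the neuron $\ReLU(x/2)$ is a counterexample (Example~\ref{ex:counter}). Our last theorem corrects that result and extends it to all logics obtained by adding connectives to $\Luk$.

\begin{restatable*}{theorem}{fixedtheorem}\label{thm:fixed}
Neural networks have the same expressive power (w.r.t.\ fixed scaling) as an expansion $\cL$ of $\Luk$ if and only if
\begin{itemize}
\item[(a)] every connective of $\cL$ is piecewise linear with rational coefficients,
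\item[(b)] every prime divides the reduced denominator of a slope of some connective, and
\item[(c)] the formulae of $\cL$ take infinitely many values when all proposition symbols have the value $\half$.
\end{itemize}
The logic $\RPL$ has the same expressive power (w.r.t.\ fixed scaling) as neural networks with integer weights and rational biases.
\end{restatable*}

Table~\ref{table} collects the characterisations.

\begin{table}[ht]
\caption{The characterisations obtained, with $\equiv$ standing for equal expressive power.}
\label{table}
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
Characterisation & Scaling\\ \hline
$\ReLU$-polynomials of degree at most $d$ $\equiv$ $\LM_{\le d}$, $\RPLM_{\le d}$ & $\cS_1$\\ \hline
Neural networks $\equiv$ $\LI$, $\Luk$, $\RPL$, $\RPLM_{\le1}$ & $\cS_2$\\ \hline
Networks over a real number field $K$ $\equiv$ $\LI$, $\Luk$, $\RPL$ & width $\max\{2,[K:\Q]\}$\\ \hline
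Neural networks $\equiv$ exactly the expansions with (a)--(c) & fixed\\ \hline
Integer-weight, rational-bias networks $\equiv$ $\RPL$ & fixed\\ \hline
\end{tabular}
\end{table}

\textbf{Related work}

On the unit cube, McNaughton's theorem \cite{McN} ties $\Luk$ to integer coefficients. Amato, Di Nola and Gerla \cite{ADG} reach networks with rational parameters by adding division connectives, and Di Nola, Gerla and Leu\c{s}tean \cite{DGL} reach real parameters by adding scalar multiplications. Zhang and B\"olcskei \cite{ZB1,ZB2} translate deep $\ReLU$-networks into these three logics layer by layer. Preto and Finger \cite{PF} recently gave polynomial-size representations of rational networks in plain $\Luk$ \emph{modulo satisfiability}. There, the values of auxiliary symbols are determined implicitly by side formulae that depend on the network. All of these representations assume bounded inputs. Our formulae cover all real inputs and need no side formulae, at the price of using two truth values per real.

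Marchioni and Montagna \cite{MM} translate real arithmetic into $\LPH$ through a single bijection between $\R$ and $]0,1[$. The contrast between that uniform translation and the non-uniform one of \cite{HKT} is pointed out in \cite{HKT} itself. The logic $\LPH$ has a discontinuous division connective, and Proposition~\ref{prop:single} shows that no single scaling of $\R$ can serve all networks in a logic with continuous connectives. Hanikov\'a and Jankovec \cite{HJ} move bounded additive arithmetic into a neighbourhood of $\half$ in order to reduce a satisfiability problem to $\Luk$.

Several of our tools are borrowed. Carrying the number $1$ as an input is the usual device of homogeneous coordinates. Clearing denominators appears in \cite[Lemma~E.6]{HKT}, simulating $\LI$ inside $[\half,1]$ in \cite[Corollary~F.7]{HKT}, and multiplying by repeated doubling in \cite{PF}. Links between $\Luk$ and Farey-type subdivision algorithms are classical \cite{Mun}. Lemma~\ref{lem:cont} adapts the standard recurrence argument for compact groups; for related results on compact MV-algebras, see \cite{Web}.

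\section{Preliminaries}

We write $x^+=\max\{0,x\}$ and $x^-=\max\{0,-x\}$, and $\Z_+$ is the set of positive integers. A function $f$ is \textbf{covered} by a set of functions if at each point of its domain, $f$ agrees with some member of the set.

Let $X$ be $\R^n$ or a closed cube in $\R^n$. A function $f\colon X\to\R$ is \textbf{piecewise linear} if it is continuous and covered by finitely many affine functions. Its \textbf{pieces} are the affine functions that agree with it on a non-empty open set. Its \textbf{coefficients} are those of its pieces, and its \textbf{slopes} are the coefficients of the variables. If finitely many closed sets cover a non-empty open set, then one of them contains a non-empty open subset of it. Hence the pieces belong to every finite affine cover of $f$. For the same reason they cover $f$ on a dense set, and so everywhere by continuity.

We use two published results.
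\begin{itemize}
\item \textbf{Ovchinnikov's theorem} \cite{Ov}: every piecewise linear function on $X$ is a finite maximum of finite minima of its pieces.
\item \textbf{McNaughton's theorem} \cite{McN}: a function $[0,1]^n\to[0,1]$ is defined by a formula of $\Luk$ if and only if it is piecewise linear with integer coefficients.
\end{itemize}

\subsection{Neural networks and $\ReLU$-polynomials}

The \textbf{terms} of \terms, or \textbf{$\ReLU$-polynomials}, are built from rational constants and variables using $+$, $\cdot$ and $\ReLU$. Constants have \textbf{degree} $0$ and variables degree $1$. A sum takes the maximum of the two degrees, a product adds them, and $\ReLU$ preserves the degree. Thus $\max$, $\min$ and $|\cdot|$ are definable without raising the degree.

A \textbf{layer} over a subfield $K$ of $\R$ is a map $f\colon\R^n\to\R^m$, where $n,m\in\Z_+$, of the form
\[
f_j(x)=\ReLU(w_{j0}+w_{j1}x_1+\dots+w_{jn}x_n),\qquad w_{jl}\in K.
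\]
It has $nm$ edges. The parameters $w_{j0}$ are its \textbf{biases} and the others are its \textbf{weights}. A \textbf{neural network over $K$} is a composition of one or more such layers. By default, $K=\Q$.

\begin{lemma}\label{lem:pl}
Let $X$ be $\R^n$ or $[0,1]^n$, and let the components of $f\colon X\to[0,\infty[^m$ be piecewise linear with coefficients in $K$. Then $f$ agrees on $X$ with a network over $K$. If the slopes are integers, the weights can be chosen to be integers.
\end{lemma}
\begin{proof}
This follows from Ovchinnikov's theorem; see Appendix~\ref{app:pieces}.
\end{proof}

\subsection{Logics}

We identify a formula in $n$ proposition symbols with its truth function $[0,1]^n\to[0,1]$. The formulae of \textbf{{\L}ukasiewicz logic} $\Luk$ are built from proposition symbols and the constant $\overline0$ using the implication $a\to b=1-(a-b)^+$. The fragment $\LI$ omits $\overline0$. In $\Luk$ we have the usual abbreviations
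\[
\neg a=1-a,\qquad a\oplus b=\min\{1,a+b\},\qquad a\ominus b=(a-b)^+,\qquad a\wedge b=\min\{a,b\},
\]
as well as $|a-b|=(a\ominus b)\oplus(b\ominus a)$.

An \textbf{expansion} of $\Luk$ adds any set of connectives, each interpreted by a function $[0,1]^n\to[0,1]$ with $n\ge0$. The logic $\RPL$ adds a constant $\overline c$ for each rational $c\in[0,1]$, and $\RPLM$ further adds $a\odot b=ab$; see \cite{Haj}. The logic $\LM$ adds only $\odot$ and $\chalf$ to $\Luk$, so it is $\LPH$ without the product implication.

In these logics, constants have \textbf{degree} $0$, proposition symbols have degree $1$, the connective $\to$ takes the maximum of the degrees and $\odot$ adds them. The fragment $\cL_{\le d}$ consists of the formulae of $\cL$ of degree at most $d$. The fragments of $\LPH$ in the theorems of \cite{HKT} have the same truth functions as $\RPLM_{\le d}$, $\RPLM$ and $\RPL$ \cite[Propositions~3.7--3.9]{HKT}, so our results apply to them as well.

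\begin{lemma}\label{lem:cover}
Every formula of $\RPLM_{\le d}$ is continuous and covered by finitely many rational polynomials of degree at most $d$. Every formula of $\RPL$ is piecewise linear with rational coefficients and integer slopes.
\end{lemma}
\begin{proof}
By induction. If $P$ and $Q$ range over covers of $\varphi$ and $\psi$, then $1$ and the polynomials $1-P+Q$ cover $\varphi\to\psi$, and the polynomials $PQ$ cover $\varphi\odot\psi$.
\end{proof}

\section{Equivalence}

In this section, we recall the notion of equivalence used in \cite{HKT} and then define its range-independent counterpart. Maps defined on numbers are applied to tuples componentwise.

\subsection{Equivalence under a fixed scaling}

For $k>0$, let $\scale_k(x)=\frac{k+x}{2k}$. For $0<i\le k$, a tuple $\Phi$ of formulae is \textbf{$(i,k)$-equivalent} to $f\colon\R^n\to\R^m$ if $\Phi(\scale_k(x))=\scale_k(f(x))$ for all $x\in[-i,i]^n$. The following is \cite[Definition~3.15]{HKT}, with the word ``fixed'' added.

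\begin{definition}\label{def:fixed}
A class of networks and a logic $\cL$ have \textbf{the same expressive power (w.r.t.\ fixed scaling)} if
\begin{enumerate}
\item for every $i>0$, every network in the class has an $(i,k)$-equivalent tuple of formulae of $\cL$ for some $k\ge i$, and
\item every tuple of formulae of $\cL$ agrees on the unit cube with a network in the class.
\end{enumerate}
\end{definition}

\subsection{Uniform equivalence}

A \textbf{scaling of width $r$} is an injection $\sigma\colon[-k,k]\to[0,1]^r$, where $k\ge1$. A \textbf{scaling system of width $r$} is a set of such scalings whose domains cover $\R$.

\begin{definition}\label{def:uniform}
Let $\cS$ be a scaling system of width $r$. A tuple $\Phi$ of $r(m+2)$ formulae in $r(n+2)$ proposition symbols is \textbf{$\cS$-equivalent} to $f\colon\R^n\to\R^m$ if for every $\sigma\in\cS$ there is $\tau\in\cS$ such that for all $x\in\dom(\sigma)^n$, we have $f(x)\in\dom(\tau)^m$ and
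\[
\Phi(\sigma(0,1,x))=\tau(0,1,f(x)).
\]
\end{definition}

Note that $\Phi$ does not depend on $\sigma$, and $\tau$ does not depend on $x$. The notion respects composition: if $\Phi$ and $\Psi$ are $\cS$-equivalent to $f$ and $g$, then substituting $\Phi$ into $\Psi$ gives a tuple $\cS$-equivalent to $g\circ f$.

For $\gamma\in\,]0,1]^r$, the \textbf{linear scaling} $\sigma_\gamma$ is given by
\[
\sigma_\gamma(x)=\Bigl(\frac{1+\gamma_1x}{2},\dots,\frac{1+\gamma_rx}{2}\Bigr)\qquad\text{for }|x|\le\frac1{\max\{\gamma_1,\dots,\gamma_r\}}.
\]
Linear scalings share one decoding rule. If $a$ and $b$ are the first coordinates of $\sigma_\gamma(y)$ and $\sigma_\gamma(1)$, then $y=(2a-1)/(2b-1)$.

Let $T(\alpha,\beta)=(\min\{\alpha,\beta\},|\alpha-\beta|)$ be one step of Euclid's subtractive algorithm. We call $(\alpha,\beta)$ \textbf{balanced} if, for every $h\ge0$, both entries of $T^h(\alpha,\beta)$ are positive and the larger is at most three times the smaller. Balanced pairs are closed under $T$ and under multiplication by positive reals.

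\begin{definition}
The system $\cS_1$ consists of the maps $\scale_k$ on $[-k,k]$ for $k\ge1$, i.e., the linear scalings of width $1$. The system $\cS_2$ consists of the linear scalings $\sigma_{(\alpha,\beta)}$ with $(\alpha,\beta)$ balanced.
\end{definition}

\begin{example}\label{ex:balanced}
For $\theta=(\sqrt5-1)/2$, we have $T(1,\theta)=\theta\cdot(1,\theta)$. For $\theta=\sqrt2-1$, we have $T(1,\theta)=\theta\cdot(1,\sqrt2)$ and $T^2(1,\theta)=\theta\cdot(1,\theta)$. In both cases $(s,s\theta)$ is balanced for all $s>0$. In particular, $\cS_2$ is a scaling system.
\end{example}

\subsection{Uniform expressive power}

\begin{definition}
A class of terms and a logic $\cL$ have \textbf{the same expressive power (w.r.t.\ $\cS$)} if every function $\R^n\to\R^m$ is computed by a tuple of terms in the class exactly when it has an $\cS$-equivalent tuple of formulae of $\cL$. For a class of networks, whose last layer applies $\ReLU$, the definition is the same with functions $\R^n\to[0,\infty[^m$.
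\end{definition}

\section{Fuzzy logic characterisations}

In this section, we treat $\ReLU$-polynomials first and neural networks second. We then return to fixed scaling. Each proof sketch points to a complete proof in the appendix.

\subsection{Characterising \terms}

\polynomialtheorem
\begin{proof}
(Sketch) We represent a term $t$ of degree $e$ by formulae with values $ct^+/k^e$ and $ct^-/k^e$, where the rational $c$ does not depend on $k$. The factor $c$ absorbs denominators, and the image of $1$ supplies missing powers of $1/k$. Conversely, we evaluate a formula at a scale that is itself a term, and then cancel the output scale. The full proof is in Appendix~\ref{app:poly}.
\end{proof}

The translation in \cite[Lemma~D.1]{HKT} takes $k$ to be exponential in the length of the term. Theorem~\ref{thm:poly} shows that $k$ only has to bound the inputs and the output.

\begin{corollary}\label{cor:scale}
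Let $t$ be a term of degree at most $d$ in $n$ variables, let $i>0$ and let $k\ge\max\{1,i\}$ be rational. Then $t$ has an $(i,k)$-equivalent formula of $\RPLM_{\le d}$ if and only if $|t|\le k$ on $[-i,i]^n$.
\end{corollary}
\begin{proof}
The condition is necessary because truth values lie in $[0,1]$. For sufficiency, take a tuple of degree at most $d$ that is $\cS_1$-equivalent to $t$, and substitute truth constants for $\scale_k(0)$ and $\scale_k(1)$. We obtain a formula $\psi$ with value $\scale_{k'}(t(x))$. The number $k'$ is rational, since $\scale_{k'}(1)$ is the value of a formula at a rational point. Let $w=k'/k$ and let $M\ge w$ be an integer. Write $w\chi$ for the $\oplus$-sum of $M$ copies of $\overline{w/M}\odot\chi$. Then $\bigl(\chalf\oplus w(\psi\ominus\chalf)\bigr)\ominus w(\chalf\ominus\psi)$ has the value $\scale_k(t(x))$ whenever $|t(x)|\le k$.
\end{proof}

\subsection{Characterising neural networks}

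\networktheorem
\begin{proof}
(Sketch) We translate one layer at a time. Euclid's algorithm shrinks all values until no sum can overflow. The numerators of the parameters are then applied by addition. The denominator is applied by \emph{multiplying} the record of $1$, which changes the output scale. Conversely, the two families in Example~\ref{ex:balanced} force the coefficients of an expressible function into $\Q(\sqrt5)\cap\Q(\sqrt2)=\Q$. The full proof is in Appendix~\ref{app:net}.
\end{proof}

\begin{example}
Consider the neuron $\ReLU(x/2)$ and the pair $(s,s\theta)$ with $\theta=(\sqrt5-1)/2$. For $v\in\{x^+,1\}$, we first extract the values $(sv,s\theta v)$. Two applications of $(a,b)\mapsto(b,a\ominus b)$ multiply them by $\theta^2<\half$. We then double the pair belonging to $1$. With $s'=2\theta^2s$, we now hold $(s'v,s'\theta v)$ for $v\in\{x^+/2,1\}$, although no division was performed.
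\end{example}

Next, we show that two truth values per real are necessary, and we settle the same question for all other fields of parameters.

\widththeorem
\begin{proof}
(Sketch) For the upper bound, we scale by the powers of an algebraic integer that generates $K$. For the lower bound, a pigeonhole argument shows that some scaling in the system is continuous on $[0,1]$. A functional equation then gives a scaling that is affine on an interval. For a suitable such scaling, the rational span of its $r$ slopes is a vector space over $K$. Width $1$ fails because long sums overflow. The full proof is in Appendix~\ref{app:width}.
\end{proof}

\subsection{Characterisations under a fixed scaling}

We begin with the counterexample mentioned in the introduction.

\begin{example}\label{ex:counter}
A formula $(i,k)$-equivalent to $\ReLU(x/2)$ must equal $p/2+1/4$ for all $p\in[\half,\scale_k(i)]$. By Lemma~\ref{lem:cover}, no formula of $\RPL$ has the slope $\half$. Hence \cite[Theorem~4.5]{HKT} fails for $\RPL$, and also for the equivalent fragment $\LPH(\odot^-,\to_P^-)$. The gap is in the proof of \cite[Lemma~E.9]{HKT}, which applies an $(i,kD)$-equivalence to inputs scaled by $\scale_k$ rather than $\scale_{kD}$. The claims about the other two logics in that theorem remain true.
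\end{example}

No other choice of a single scaling repairs this, and no single scaling handles all inputs.

\begin{proposition}\label{prop:single}
There is a network $N\colon\R^4\to\R^3$, mapping $[0,1]^4$ into $[0,1]^3$, such that the following hold for every $r\in\Z_+$.
\begin{enumerate}
\item There are no injections $\sigma,\tau\colon\R\to[0,1]^r$ and continuous map $F$ on $[0,1]^{4r}$ such that $F(\sigma(x))=\tau(N(x))$ for all $x\in\R^4$.
\item There is no injection $\sigma\colon[0,1]\to[0,1]^r$ and tuple $\Phi$ of formulae of $\RPL$ such that $\Phi(\sigma(0,1,x))=\sigma(N(x))$ for all $x\in[0,1]^4$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:width}.
\end{proof}

It remains to decide which logics do satisfy Definition~\ref{def:fixed}.

\fixedtheorem
\begin{proof}
(Sketch) Condition (c) lets a formula reach every piece of every connective. Together with (b), this gives multiplication by any rational, first on small arguments and then on all of $[0,1]$. We then apply Corollary~\ref{cor:scale}. The full proof is in Appendix~\ref{app:fixed}.
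\end{proof}

In particular, no expansion of $\Luk$ by finitely many connectives characterises neural networks under a fixed scaling. With respect to $\cS_2$, one connective is enough.

\section{Conclusion}

We have characterised rational $\ReLU$-networks on all real inputs via the {\L}ukasiewicz implication, and $\ReLU$-polynomials via $\LM$. We have also found the exact number of truth values needed per real, and classified the expansions of $\Luk$ that work under a fixed scaling. Our size bound counts a repeated subformula once, and the formulae may be exponentially longer when written out. Finding their least possible length is a natural next step. Since uniform equivalence respects composition, it may also suit recurrent networks, whose activation values have no bound in advance.

\appendix

\section{Pieces of expressible functions}\label{app:pieces}

In this section, we prove Lemma~\ref{lem:pl} and a lemma used in each uniform translation from formulae back to terms or networks.

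\begin{proof}[Proof of Lemma~\ref{lem:pl}]
Call $g\colon\R^n\to\R$ good if $(g^+,g^-)$ is computed by a network of the required kind. The pieces of the components of $f$ are good. Since outputs are non-negative, networks can be padded with identity layers and then run in parallel. Hence, if $g$ and $h$ are good, so are $g+h$, $-g$ and $g^+$, each through one more layer with integer parameters. Therefore $\max\{g,h\}=g+(h-g)^+$ and $\min\{g,h\}=g-(g-h)^+$ are good. By Ovchinnikov's theorem, each $f_j$ agrees on $X$ with a good function. As $f_j=f_j^+$, running the resulting networks in parallel proves the claim.
\end{proof}

\begin{lemma}\label{lem:local}
Let $K$ be a subfield of $\R$ and let $\omega\in\,]0,1]^r$ have entries in $K$. Let $\cS$ be a system of linear scalings containing $\sigma_{s\omega}$ for all $s\in\,]0,1]$. Suppose that a tuple $\Phi$ of formulae of $\RPLM_{\le d}$ is $\cS$-equivalent to $f\colon\R^n\to\R$. Then there are a component $\psi$ of $\Phi$, a number $s_0\in\,]0,1]$ and a polynomial $P(s)=a_es^e+\dots+a_ds^d$ over $K$, with $e\le d$ and $a_e>0$, such that
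\begin{equation}\label{eq:local}
2\psi(\sigma_{s\omega}(0,1,x))-1=P(s)f(x)\qquad\text{for }0<s\le s_0\text{ and }x\in[-\tfrac1s,\tfrac1s]^n.
\end{equation}
Moreover, $f$ is continuous and covered by finitely many polynomials over $K$ of degree at most $e$.
\end{lemma}
\begin{proof}
Let $\varphi$ and $\psi$ be the components giving the first coordinates of $\tau(1)$ and $\tau(f(x))$ in Definition~\ref{def:uniform}. Put $\eta(s)=2\varphi(\sigma_{s\omega}(0,1,0,\dots,0))-1$. If $\tau=\sigma_\gamma$ is the output scaling for $\sigma_{s\omega}$, then $\eta(s)=\gamma_1>0$, and the left side of \eqref{eq:local} equals $\eta(s)f(x)$. Thus $f$ is continuous on arbitrarily large cubes.

By Lemma~\ref{lem:cover}, $\eta$ is continuous and covered by finitely many polynomials over $K$ of degree at most $d$. On a small enough interval $]0,s_0]$, no two of them meet. By connectedness, $\eta$ agrees there with one of them, say $P$. Since $\eta>0$, the polynomial $P$ is non-zero and its lowest non-zero coefficient is positive. This proves \eqref{eq:local}.

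Likewise, the left side of \eqref{eq:local} is covered by finitely many functions $Q(s,sx_1,\dots,sx_n)$, where $Q$ is a polynomial over $K$. Fix $x\in\R^n$. One of these $Q$ satisfies $Q(s,sx)=P(s)f(x)$ for infinitely many $s$, and hence identically in $s$. Comparing the coefficients of $s^e$ gives $f(x)=Q_e(1,x)/a_e$, where $Q_e$ is the homogeneous part of $Q$ of degree $e$. So the finitely many polynomials $Q_e(1,x)/a_e$ cover $f$.
\end{proof}

The lemma applies to each component of a function $\R^n\to\R^m$, as we may discard the formulae for the other components.

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

In this section, we give the two translations separately, starting with the one from terms to formulae.

\begin{lemma}\label{lem:termsto}
Every tuple of terms of degree at most $d$ has an $\cS_1$-equivalent tuple of formulae of $\LM_{\le d}$.
\end{lemma}
\begin{proof}
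We evaluate all formulae at $\scale_k(0,1,x)$, where $k\ge1$ and $x\in[-k,k]^n$. Let $c$ be a positive rational and $e\in\N$. A \emph{$(c,e)$-representation} of a term $t$ is a pair $(\varphi_+,\varphi_-)$ of formulae of $\LM_{\le e}$ whose values are $c\,t(x)^+/k^e$ and $c\,t(x)^-/k^e$ for all such $k$ and $x$.

If the symbol $p$ has the value $\scale_k(y)$, then $p\ominus\neg p$ and $\neg p\ominus p$ have the values $y^+/k$ and $y^-/k$. Thus each variable has a $(1,1)$-representation. Taking $y=1$, we also get a formula $u$ of degree $1$ with value $1/k$.

We first show that finitely many $(c_j,e_j)$-representations can be given common parameters. Let $e=\max_je_j$. Choose $M\in\Z_+$ such that every $M/c_j$ is an integer, and $h\in\Z_+$ such that $M/c_j\le2^{h-1}$ for all $j$. Put $c=M/2^h$. Each $c/c_j$ is a dyadic rational in $]0,\half]$, so it is the value of an $\oplus$-sum of $\odot$-powers of $\chalf$, which has degree $0$. Multiply the $j$th pair by this formula and by $e-e_j$ copies of $u$. The results are $(c,e)$-representations, and all their values are at most $\half$.

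Next, we show by induction that each term $t$ has a $(c,\deg t)$-representation for some $c$. Variables were treated above.
\begin{itemize}
\item A constant $a\ne0$ is represented by $(\neg\overline0,\overline0)$ or $(\overline0,\neg\overline0)$ with $c=1/|a|$. The constant $0$ is represented by $(\overline0,\overline0)$.
\item If $(\varphi_+,\varphi_-)$ represents $t$, then $(\varphi_+,\overline0)$ represents $\ReLU(t)$.
\item For $t+t'$, give the representations $(\varphi_+,\varphi_-)$ and $(\psi_+,\psi_-)$ common parameters as above. The sums $\chi_\pm=\varphi_\pm\oplus\psi_\pm$ are not truncated, so $(\chi_+\ominus\chi_-,\chi_-\ominus\chi_+)$ represents $t+t'$.
\item For $tt'$, let the two representations have the parameters $(c,e)$ and $(c',e')$. Then
\[
\bigl((\varphi_+\odot\psi_+)\oplus(\varphi_-\odot\psi_-),\ (\varphi_+\odot\psi_-)\oplus(\varphi_-\odot\psi_+)\bigr)
\]
is a $(cc',e+e')$-representation, since each sum has at most one non-zero summand.
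\end{itemize}

Finally, given $t_1,\dots,t_m$, represent $0,1,t_1,\dots,t_m$ with common parameters $(c,e)$, where $e\le d$. For each of these terms $t$, the formula $(\chalf\oplus(\chalf\odot\varphi_+))\ominus(\chalf\odot\varphi_-)$ has the value $\scale_{k'}(t(x))$, where $k'=k^e/c$. As the values of the representations lie in $[0,1]$, we have $1\le k'$ and $|t_j(x)|\le k'$.
\end{proof}

\begin{lemma}\label{lem:toterms}
If $f\colon\R^n\to\R$ has an $\cS_1$-equivalent tuple of formulae of $\RPLM_{\le d}$, then $f$ is computed by a term of degree at most $d$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:local} with $K=\Q$ and $\omega=(1)$. Decrease $s_0$ so that it is rational and $P(s)\ge a_es^e/2$ on $]0,s_0]$. The function $\lambda(x)=\max\{1/s_0,|x_1|,\dots,|x_n|\}\ge1$ is a term of degree $1$. For a formula $\chi$ of degree at most $c$, put
\[
\chi^{[c]}(x)=\lambda(x)^c\,\chi(\scale_{\lambda(x)}(0,1,x)).
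\]
By induction on $\chi$, this is a term of degree at most $c$. A constant $\overline a$ gives $a\lambda^c$, and a symbol with value $\scale_\lambda(y)$ gives $\lambda^{c-1}(\lambda+y)/2$. For the connectives, with $c'=\deg\chi$,
\[
(\chi\to\xi)^{[c]}=\lambda^c-\ReLU(\chi^{[c]}-\xi^{[c]}),\qquad(\chi\odot\xi)^{[c]}=\chi^{[c']}\xi^{[c-c']}.
\]

Let $g=2\psi^{[d]}-\lambda^d$ and $\mu=\sum_{j=e}^da_j\lambda^{d-j}$. These are terms of degrees at most $d$ and $d-e$. Equation \eqref{eq:local} with $s=1/\lambda(x)$ gives $g=\mu f$, and the choice of $s_0$ gives $\mu\ge a_e/2$. Let $q_1,\dots,q_M$ be rational polynomials of degree at most $e$ that cover $f$. We claim that
\[
f=\min_{1\le j\le M}\Bigl(q_j+\frac2{a_e}\,|g-\mu q_j|\Bigr).
\]
Indeed, the $j$th entry is at least $q_j+|f-q_j|\ge f$, and it equals $f$ wherever $q_j=f$. The right side is a term of degree at most $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
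Since $\LM_{\le d}\subseteq\RPLM_{\le d}$, Lemmas~\ref{lem:termsto} and~\ref{lem:toterms} prove the claim with degree bound $d$. Every tuple of terms or formulae obeys some degree bound, so the unrestricted claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

In this section and the next, we put $x_0=1$ and give each layer the extra component $f_0(x)=\ReLU(x_0)=1$. The first lemma lets us work in $\Luk$ with positive and negative parts.

\begin{lemma}\label{lem:imp}
Let $\cS$ be a system of linear scalings of width $r$ and let $f\colon\R^n\to\R^m$ be a layer. Let $\chi_{\nu j}$, for $1\le\nu\le r$ and $0\le j\le m$, be formulae of $\Luk$ with the following property. For every $\sigma_\gamma\in\cS$ there is $\sigma_{\gamma'}\in\cS$ such that for all $x\in\dom(\sigma_\gamma)^n$,
\[
\chi_{\nu j}\bigl((\gamma_\kappa x_l^+,\gamma_\kappa x_l^-)_{1\le\kappa\le r,\ 0\le l\le n}\bigr)=\gamma'_\nu f_j(x).
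\]
Then $f$ has an $\cS$-equivalent tuple of formulae of $\LI$. It has at most $O(rn)$ more distinct subformulae than the tuple of all $\chi_{\nu j}$.
\end{lemma}
\begin{proof}
Let $\iota(y)=(1+y)/2$. For $a,b\in[-1,1]$ we have
\begin{equation}\label{eq:iota}
\iota(a)\to\iota(b)=1-\half(a-b)^+=\iota\bigl(1-(a-b)^+\bigr).
\end{equation}
Let $z$ be the symbol carrying the first coordinate of $\sigma_\gamma(0)$, which is $\iota(0)$. If a symbol $p$ has the value $\iota(y)$, then by \eqref{eq:iota} the formulae $(p\to z)\to z$ and $(z\to p)\to z$ have the values $\iota(y^+)$ and $\iota(y^-)$. Substitute these formulae, with $y=\gamma_\kappa x_l$, for the symbols of $\chi_{\nu j}$, and substitute $z$ for $\overline0$.

By \eqref{eq:iota}, the map $\iota$ commutes with $\to$ on $[0,1]$. So the resulting formula has the value $\iota(\gamma'_\nu f_j(x))$. As $\gamma'_\nu f_j(x)\in[0,1]$ for all $\nu$, the number $f_j(x)$ lies in the domain of $\sigma_{\gamma'}$, and this value is the $\nu$th coordinate of $\sigma_{\gamma'}(f_j(x))$. Finally, $r$ copies of $z$ give $\sigma_{\gamma'}(0)$.
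\end{proof}

\begin{lemma}\label{lem:layer}
Let $f\colon\R^n\to\R^m$ be a layer with parameters $a_{jl}/q$, where $a_{jl}\in\Z$, $q\in\Z_+$ and $|a_{jl}|,q<2^b$. Then $f$ has an $\cS_2$-equivalent tuple of formulae of $\LI$ with $O(nm(b+\log n))$ distinct subformulae.
\end{lemma}
\begin{proof}
Put $a_{00}=q$ and $a_{0l}=0$ for $l>0$, so that $qf_j(x)=(\sum_{l=0}^na_{jl}x_l)^+$ for $0\le j\le m$. Let $h$ be the least integer with $2(3/4)^h(n+1)2^b\le1$. Then $h=O(b+\log n)$. We construct formulae as required in Lemma~\ref{lem:imp}. Let $\sigma_{(\alpha,\beta)}\in\cS_2$ have the domain $[-k,k]$ and let $x\in[-k,k]^n$. Note that $\alpha+\beta\le2/k$ and $|x_0|\le k$.

First, we shrink the inputs. The map $T$ is defined in $\Luk$ by $(p\wedge p',|p-p'|)$, and $T(\alpha v,\beta v)=v\,T(\alpha,\beta)$ for $v\ge0$. Apply it $h$ times to each of the $2(n+1)$ pairs $(\alpha x_l^\pm,\beta x_l^\pm)$. This gives formulae with the values $(\alpha_hx_l^\pm,\beta_hx_l^\pm)$, where $(\alpha_h,\beta_h)=T^h(\alpha,\beta)$. One step of $T$ replaces the sum of a pair by its maximum, which for a balanced pair is at most $3/4$ of the sum. Hence each $\delta\in\{\alpha_h,\beta_h\}$ satisfies $\delta\le(3/4)^h\,2/k$, and so
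\begin{equation}\label{eq:room}
\delta\sum_{l=0}^n|a_{jl}x_l|\le\delta(n+1)2^bk\le1.
\end{equation}

Second, we apply the numerators. Consider
\[
A_j=\sum_{l=0}^n\bigl(a_{jl}^+\,\delta x_l^++a_{jl}^-\,\delta x_l^-\bigr),\qquad
B_j=\sum_{l=0}^n\bigl(a_{jl}^+\,\delta x_l^-+a_{jl}^-\,\delta x_l^+\bigr).
\]
These are non-negative integer combinations of available values, and they are at most $1$ by \eqref{eq:room}. We can therefore compute them with $\oplus$ without truncation, using $O(b)$ doublings and additions for each coefficient. Now $A_j\ominus B_j=\delta(\sum_la_{jl}x_l)^+=q\delta f_j(x)$.

The pair $\gamma'=(q\alpha_h,q\beta_h)$ is balanced, and its entries are at most $1$ by \eqref{eq:room} with $j=0$. Thus $\sigma_{\gamma'}\in\cS_2$. The formulae do not depend on $\alpha$, $\beta$ or $x$, and they have $O(nh+nmb)$ distinct subformulae. Lemma~\ref{lem:imp} completes the proof.
\end{proof}

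\begin{proof}[Proof of Theorem~\ref{thm:net}]
Given a network, translate its layers by Lemma~\ref{lem:layer} and compose the translations by substitution. The number of distinct subformulae is at most the sum of the numbers for the layers, which is $O(E(b+\log E))$. The result lies in $\LI$, and hence in all four logics.

Conversely, suppose $f\colon\R^n\to[0,\infty[^m$ has an $\cS_2$-equivalent tuple in one of the four logics, and hence in $\RPLM_{\le1}$. Apply Lemma~\ref{lem:local} with $\omega=(1,\theta)$ for both values of $\theta$ in Example~\ref{ex:balanced}. Each component of $f$ is then continuous, with one finite affine cover over $\Q(\sqrt5)$ and another over $\Q(\sqrt2)$. Its pieces belong to both covers, so its coefficients are rational. By Lemma~\ref{lem:pl}, a network computes $f$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:width} and Proposition~\ref{prop:single}}\label{app:width}

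In this section, we first show that arbitrary scalings become regular once two simple networks are expressible. By Lemma~\ref{lem:pl}, some network computes the function
\[
g(a,b,x,y)=\ReLU(\min\{y,\,x+a-b\}).
\]

\begin{lemma}\label{lem:cont}
Let $I$ be $[0,1]$ or $[0,\infty[$, and let $\sigma,\tau\colon I\to[0,1]^r$ be arbitrary maps. Suppose that a continuous map $G$ on $[0,1]^{4r}$ satisfies $G(\sigma(a,b,x,y))=\tau(g(a,b,x,y))$ on $I^4$. If $I=[0,1]$, then $\tau$ is continuous. If $I=[0,\infty[$, then $\tau$ is constant.
\end{lemma}
\begin{proof}
Let $\varepsilon>0$. By uniform continuity, there is $\delta>0$ such that $G$ maps points at distance less than $\delta$ to points at distance less than $\varepsilon$. Partition $[0,1]^r$ into finitely many sets of diameter less than $\delta$, and let $M$ be their number.

Let $x<y$ be points of $I$ with $M(y-x)\in I$. Among the $M+1$ numbers $0,y-x,\dots,M(y-x)$ there are $b<a$ such that $\sigma(a)$ and $\sigma(b)$ lie in the same set. Since $a-b\ge y-x$, we have $g(a,b,x,y)=y$, while $g(b,b,x,y)=x$. Therefore
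\[
\|\tau(y)-\tau(x)\|=\|G(\sigma(a,b,x,y))-G(\sigma(b,b,x,y))\|<\varepsilon.
\]
For $I=[0,1]$, this holds whenever $y-x\le1/M$. For $I=[0,\infty[$, it holds for all $x<y$ and all $\varepsilon$.
\end{proof}

Call a map between unit cubes \textbf{integral} if it is continuous and covered by finitely many affine maps whose linear parts are integer matrices. The constant terms may be any reals. By Lemma~\ref{lem:cover}, a tuple of formulae of $\RPL$ is integral, also after some of its arguments are fixed. If $F$ is integral and $c+yv$ lies in its domain for all small $y\ge0$, then there is an integer matrix $A$ such that
\begin{equation}\label{eq:ray}
F(c+yv)=F(c)+yAv\qquad\text{for all small }y\ge0.
\end{equation}
Indeed, the covering maps restrict to finitely many affine functions of $y$, and distinct ones do not meet for small $y>0$. By continuity, $F$ agrees with one of them there and at $y=0$.

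\begin{lemma}\label{lem:affine}
Let $\sigma,\tau\colon[0,1]\to[0,1]^r$, with $\sigma$ continuous. Suppose that an integral map $F$ satisfies $F(\sigma(x,y))=\tau((x-y)^+)$ on $[0,1]^2$. Then $\tau$ is affine on a non-empty open interval.
\end{lemma}
\begin{proof}
The map $\tau(x)=F(\sigma(x,0))$ is continuous. For each affine map $L$ in a finite cover of $F$, the set of $(x,y)$ with $F(\sigma(x,y))=L(\sigma(x,y))$ is closed. One of these sets therefore contains an open rectangle inside the triangle $0<y<x<1$. On this rectangle, $\tau(x-y)$ is the sum of a function of $x$ and a function of $y$. So the sum of its values at $(x+h,y)$ and $(x,y+h)$ equals the sum of its values at $(x,y)$ and $(x+h,y+h)$. That is,
\[
\tau(u+h)+\tau(u-h)=2\tau(u)
\]
for all $(u,h)$ in a neighbourhood of some point $(u_0,0)$. A continuous map that preserves midpoints on an interval is affine there.
\end{proof}

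We now prove the lower bound on the width.

\begin{lemma}\label{lem:lower}
Let $\cS$ be a scaling system of width $r$ such that every network over $K$ has an $\cS$-equivalent tuple of formulae of $\RPL$. Then $r\ge\max\{2,[K:\Q]\}$.
\end{lemma}
\begin{proof}
For each network $f$ over $K$ and each $\sigma\in\cS$, fixing the arguments $\sigma(0,1)$ gives an integral map $F$ and a scaling $\tau\in\cS$ with $F\circ\sigma=\tau\circ f$. Apply this to $g$ and any scaling in $\cS$. By Lemma~\ref{lem:cont}, the output scaling is continuous on $[0,1]$. Apply it again to that scaling and $(x-y)^+$. By Lemma~\ref{lem:affine}, some $\sigma\in\cS$ is affine on a non-empty open interval $J$.

Let $v\in\R^r$ be the derivative of $\sigma$ on $J$, and let $W\subseteq\R$ be the $\Q$-linear span of its entries. Since $\sigma$ is injective, $1\le\dim_\Q W\le r$. Among all such pairs $(\sigma,J)$, choose one for which $\dim_\Q W$ is least. Fix a rational $a\in J$.

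Let $w\in K$ be positive, and let $\tau$ be the output scaling for $\sigma$ and the layer $x\mapsto((x-a)^+,(wx-wa)^+)$. Take $x=a+y$. By \eqref{eq:ray}, there are integer matrices $A$ and $B$ such that for all small $y\ge0$,
\[
\tau(y)=\tau(0)+yAv\qquad\text{and}\qquad\tau(wy)=\tau(0)+yBv.
\]
Hence $wAv=Bv$. The entries of $Av$ lie in $W$. As $\tau\in\cS$ is affine with derivative $Av$ on an open interval, they span $W$ by minimality. The entries of $Bv$ also lie in $W$, so $wW\subseteq W$. Thus $W$ is a non-zero vector space over $K$, and $[K:\Q]\le\dim_\Q W\le r$.

Finally, suppose that $r=1$. Choose $\delta>0$ with $[a,a+\delta]\subseteq J$ and an integer $n>1/(\delta|v|)$. Let $\tau$ be the output scaling for $\sigma$ and the neuron $(x_1+\dots+x_n-na)^+$. Move the inputs from $a$ to $a+\delta$ one at a time. This shows that $\tau$ is piecewise linear on $[0,n\delta]$, with slopes that are integer multiples of $v$. Being continuous and injective there, $\tau$ is strictly monotone, so these slopes are non-zero and have the same sign. Hence $|\tau(n\delta)-\tau(0)|\ge n\delta|v|>1$, which is impossible.
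\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
The three logics are contained in $\RPL$, so Lemma~\ref{lem:lower} gives necessity. For sufficiency with $K=\Q$, repeat the last coordinate of each scaling in $\cS_2$ until the width is $r$. The proof of Theorem~\ref{thm:net} then applies with the corresponding formulae repeated.

Now let $2\le[K:\Q]\le r$. Write $K=\Q(\theta)$ for an algebraic integer $\theta$. As $\theta$ is irrational, we may subtract an integer so that $0<\theta<1$. Let $\omega=(1,\theta,\dots,\theta^{r-1})$ and $\cS=\{\,\sigma_{s\omega}\mid0<s\le1\,\}$. The entries of $\omega$ generate the ring $\Z[\theta]$ as an additive group.

Let $f$ be a layer with parameters $w_{jl}\in K$, including the row $j=0$. Choose $q\in\Z_+$ such that all $qw_{jl}$ lie in $\Z[\theta]$. Put $\varepsilon=q\theta^h$, with $h$ so large that $\varepsilon\sum_l|w_{jl}|\le1$ for every $j$. In particular, $\varepsilon\le1$. Since $\varepsilon\omega_\nu w_{jl}\in\Z[\theta]$, the number
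\[
s\varepsilon\omega_\nu\sum_{l=0}^nw_{jl}x_l
\]
is an integer linear combination of the numbers $s\omega_\kappa x_l^\pm$, with coefficients independent of $s$ and $x$. By McNaughton's theorem, the truncation of this combination to $[0,1]$ is defined by a formula $\chi_{\nu j}$ of $\Luk$. For $x\in\dom(\sigma_{s\omega})^n$ we have $s|x_l|\le1$, so the combination is at most $1$ and its truncation is $s\varepsilon\omega_\nu f_j(x)$. Lemma~\ref{lem:imp}, with $\gamma'=s\varepsilon\omega$, translates the layer into $\LI$. Networks are translated by composition. The converse direction follows from Lemmas~\ref{lem:local} and~\ref{lem:pl}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $N(a,b,x,y)=(g(a,b,x,y),(x-y)^+,(x/2)^+)$, which is a network by Lemma~\ref{lem:pl}. In the first claim, Lemma~\ref{lem:cont} would make the injection $\tau$ constant on $[0,\infty[$.

For the second claim, suppose that $\sigma$ and $\Phi$ exist. By Lemmas~\ref{lem:cont} and~\ref{lem:affine}, $\sigma$ is affine near some $c\in\,]0,1[$. The last two components of $N$ give integral maps $F$ and $H$ with $\sigma(y)=F(\sigma(c+y,c))$ and $\sigma(y/2)=H(\sigma(y))$ for small $y\ge0$. Applying \eqref{eq:ray} to $F$ gives $\sigma(y)=\sigma(0)+yv$ for small $y\ge0$, where $v\ne0$ by injectivity. Applying it to $H$ then gives $Av=v/2$ for an integer matrix $A$. But $\half$ is not a root of any monic integer polynomial, so it is not an eigenvalue of $A$.
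\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

In this section, we first show that conditions (a)--(c) recover $\RPLM_{\le1}$ near the centre of the cube. It is essential that the neighbourhood does not depend on the formula.

\begin{lemma}\label{lem:centre}
Let $\cL$ satisfy (a)--(c). There is $\varepsilon_0>0$ such that every formula of $\RPLM_{\le1}$ in $n\ge1$ symbols agrees on $[\half-\varepsilon_0,\half+\varepsilon_0]^n$ with a formula of $\cL$.
\end{lemma}
\begin{proof}
By (a), all formulae of $\cL$ are continuous. Let $A$ be the infinite set of values in (c). It is closed under $\ominus$, so it has arbitrarily small positive elements. It is also closed under $\oplus$, so it is dense in $[0,1]$. For each $a\in A$, identifying all symbols gives a formula $\alpha_a(p)$ with $\alpha_a(\half)=a$.

Let $R$ be the set of $w\in\Q$ for which there are $\varepsilon>0$ and a formula $\mu_w(p,y)$ of $\cL$ with
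\[
\mu_w(p,y)=|w|y\qquad\text{whenever }|p-\half|\le\varepsilon\text{ and }0\le y\le\varepsilon.
\]
Clearly $1\in R$. The set $R$ is closed under subtraction, since $|w-w'|$ is either $|w|+|w'|$ or $\bigl||w|-|w'|\bigr|$. The formula $\mu_w(p,\mu_{w'}(p,y))$ shows that it is closed under multiplication. So $R$ is a subring of $\Q$.

Let $w$ be a slope of a $t$-ary connective $C$, say in its first argument. By density, there is a point $(a_1,\dots,a_t)\in A^t$ in the interior of the cube near which $C$ agrees with the piece in question. Then
\[
\bigl|C(\alpha_{a_1}(p)\oplus y,\alpha_{a_2}(p),\dots,\alpha_{a_t}(p))-C(\alpha_{a_1}(p),\dots,\alpha_{a_t}(p))\bigr|
\]
witnesses $w\in R$. By (b), for each prime $q$ the ring $R$ contains $c/q$ for some integer $c$ coprime to $q$, and hence it contains $1/q$. Therefore $R=\Q$.

We have $p\wedge\neg p=\half-|p-\half|$ and $|p-\neg p|=2|p-\half|$. So the formula
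\[
\zeta(p)=(p\wedge\neg p)\oplus\mu_{1/2}(p,|p-\neg p|)
\]
has the constant value $\half$ on some interval $[\half-\varepsilon_0,\half+\varepsilon_0]$ with $\varepsilon_0>0$.

Temporarily add the constant $\chalf$ to $\cL$. Then every element of $A$ is a definable constant. Let $w\in[0,1]$ be rational, and choose a positive $\delta\in A$ such that $\mu_w(\half,y)=wy$ on $[0,\delta]$. Put $y_0=y$ and $y_{j+1}=y_j\ominus\delta$, and let $M\ge1/\delta$ be an integer. For all $y\in[0,1]$ we have $y=\sum_{j<M}\min\{y_j,\delta\}$, and thus
\[
\bigoplus_{j<M}\mu_w(\half,y_j\wedge\delta)=wy.
\]
Taking $y=1$ also defines the constant $w$. In a formula of $\RPLM_{\le1}$, every product has a factor with a constant rational value. So every such formula is equivalent to a formula of $\cL$ with $\chalf$ added. Replacing $\chalf$ by $\zeta(p_1)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
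Suppose that $\cL$ satisfies (a)--(c). By (a) and induction, its formulae are piecewise linear with rational coefficients. Lemma~\ref{lem:pl} therefore gives condition~2 of Definition~\ref{def:fixed}. For condition~1, take a network and $i>0$. Choose an integer $k\ge i$ that bounds the outputs on $[-i,i]^n$ and satisfies $i/(2k)\le\varepsilon_0$. Corollary~\ref{cor:scale} gives an $(i,k)$-equivalent tuple in $\RPLM_{\le1}$, and Lemma~\ref{lem:centre} turns it into one in $\cL$.

Conversely, suppose that Definition~\ref{def:fixed} holds for neural networks and $\cL$. Applying condition~2 to a single connective gives (a). If (b) failed for a prime $q$, then by induction all slopes of all formulae would lie in the ring of rationals with denominator coprime to $q$. But a formula $(i,k)$-equivalent to $\ReLU(x/q)$ has the slope $1/q$. For (c), translate the network with the constant outputs $1,\dots,M$ and evaluate at the input $0$. This gives $M$ distinct truth values at the centre of the cube, for every $M$.

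It remains to consider $\RPL$ and networks with integer weights and rational biases. Condition~2 follows from Lemmas~\ref{lem:cover} and~\ref{lem:pl}. For condition~1, choose an integer $k\ge i$ such that $|w_0|+\sum_l|w_lv_l|\le k$ on $[-i,i]^n$ for every neuron $v=\ReLU(w_0+\sum_lw_lv_l)$ of the network. If $p$ has the value $\scale_k(x)$, then $p\ominus\chalf$ and $\chalf\ominus p$ have the values $x^+/(2k)$ and $x^-/(2k)$. The numbers $w_0^\pm/(2k)$ are truth constants. By induction over the layers, we obtain a formula with the value $v/(2k)$ for each neuron $v$: add the positive and the negative contributions separately with $\oplus$, and combine the two sums with $\ominus$. The choice of $k$ ensures that no sum is truncated. Adding $\chalf$ to the output formulae gives an $(i,k)$-equivalent tuple.
\end{proof}

\end{document}
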